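\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage[round, comma]{natbib}
\usepackage{times}
\usepackage{hyperref}

\def\moo{\{-1,1\}}
\def\reals{\mathbb{R}}
\def\ints{\mathbb{Z}}
\def\cplx{\mathbb{C}}
\def\E{\mathbb{E}}
\def\eps{\epsilon}
\def\one{\mathbf{1}}
\def\calS{{\mathcal S}}
\def\calT{{\mathcal T}}
\def\calD{{\mathcal D}}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\MAJ}{MAJ}
\DeclareMathOperator{\weight}{weight}
\DeclareMathOperator{\rdeg}{rdeg}
\DeclareMathOperator{\real}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{One-Sided Approximation of Typical Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

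\begin{abstract}
The reliable learning algorithm of Kanade and Thaler (2014) is driven by
\emph{one-sided polynomial approximations}, whose degree governs the running
time and whose weight governs the sample size. They approximate a halfspace
$\sgn(w\cdot x)$ by a univariate polynomial in $w\cdot x$. We ask whether, for a
\emph{typical} halfspace, a polynomial that looks at the individual variables
can do better. The known matching lower bounds concern majority, and halfspaces
designed around a large group of exactly equal weights.

We show that it cannot. For almost every halfspace on $n$ variables of weight
$\Theta(W)$, where $W\ge n$, the optimal degree and the logarithm of the optimal
weight of a one-sided $\eps$-approximation are both
$\Theta(\min\{n,\sqrt{W\log(1/\eps)}\})$. Our results also answer the two
questions that Kanade and Thaler left open, and show that the intersection of
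two halfspaces with independent Gaussian weights has threshold degree
$\Omega(n)$, a bound that Sherstov proved for a specially constructed pair. The
main tool is an exact Minsky--Papert symmetrization for linear forms that have
no symmetry. It holds up to degree $\Omega(n)$ under an equidistribution
condition on the weights, and we show that this condition is necessary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A reliable learner must avoid one kind of mistake almost entirely, while making
nearly as few mistakes of the other kind as the best concept that avoids the
first kind \citep{KKM}. \citet{KT} showed that this task reduces to linear
programming whenever the concepts have \emph{one-sided} polynomial
approximations. Such a polynomial is close to the concept on one of its two
label classes, and may overshoot by any amount on the other. Overshooting can
help a great deal. Majority has approximate degree $\Theta(n)$, but one-sided
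approximate degree $\Theta(\sqrt n)$.

More generally, Kanade and Thaler gave one-sided approximations of degree
$\tilde O(\sqrt W)$ for every halfspace $\sgn(w\cdot x)$ whose integer weights
have total magnitude $W$. Their polynomials depend on $x$ only through
$w\cdot x$. The same is true of the rational approximations of \citet{BRS},
which underlie the polynomial approach to learning intersections of halfspaces.
When all weights are equal, the symmetrization argument of \citet{MP} shows that
nothing is lost in this way. For other weights much can be lost: a disjunction
can be written with enormous weights, yet it has a one-sided approximation of
degree one.

Which of these behaviors is typical? If the weights are drawn independently from
$\{-B,\dots,B\}$, or from a Gaussian, can a polynomial profit from seeing the
individual variables? A Gaussian linear form takes $2^n$ distinct values on the
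cube, so there is no symmetry over which to average.

\subsection{Our Contributions}

We show that symmetrization does not need symmetry. Let $A$ be an integer matrix
with a constant number of rows. We call $A$ \emph{spread} if its columns satisfy
an exponential sum estimate, stated in Section~\ref{sec:spread}. Random matrices
are spread, and so are the vectors $(1,\dots,1)$ and $(1,2,\dots,n)$. Our main
result, Theorem~\ref{thm:main}, places a probability distribution on each level
set $\{x\in\moo^n: Ax=s\}$ so that the average of any polynomial $p$ of degree at
most $cn$ is \emph{exactly} a polynomial in $s$ of degree at most $\deg(p)$.
Here $c>0$ is a constant, the entries of $A$ may be as large as $2^{cn}$, and
$s$ runs over a constant fraction of its possible range.

The consequences are as follows. ``Almost every'' means all but a
$2^{-\Omega(n)}$ fraction of the weight vectors in $\{-B,\dots,B\}^n$, where
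$B\ge1$ is arbitrary and $W=nB$. The results also hold for Gaussian weights,
with $W=\infty$.
\begin{itemize}
\item For almost every halfspace, one-sided $\eps$-approximations require degree
$\Omega(D)$ and weight $2^{\Omega(D)}$, where
$D=\min\{n,\sqrt{W\log(1/\eps)}\}$. The weight bound holds whatever the degree,
and a single polynomial attains both bounds.
\item Kanade and Thaler asked whether all halfspaces of weight
$2^{O(n^{1-\delta})}$ have one-sided approximate degree $o(n)$, and whether
degree can be traded for weight in the case of majority. Both answers are
negative. Already $\sgn(x_1+2x_2+\dots+nx_n)$ requires degree $\Omega(n)$, and
its weight $\Theta(n^2)$ is the least at which this can happen.
\item For almost every pair of halfspaces on the same $n$ variables, their
intersection has threshold degree $\Theta(\min\{n,\log W\})$. Almost every
Gaussian halfspace satisfies the lower bounds on polynomial and rational
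approximation that \citet{She21} proved for his ``hardest halfspace.''
\item The saving for majority is fragile. For odd $n$, add independent Gaussian
noise of standard deviation $\delta$ to each of its weights. The one-sided
approximate degree is $\Theta(\sqrt n)$ for $\delta\le1/n$, and $\Theta(n)$ for
$\delta\ge C/n$, where $C$ is a constant.
\end{itemize}

\subsection{Related Work}

The closest work is that of Sherstov, who proved that the intersection of two
halfspaces can have threshold degree $\Omega(\sqrt n)$ \citep{She13a}, and then
$\Omega(n)$ \citep{She13b}. He later made the second construction explicit
\citep{She21}. \citet{She13b} raises the question of when approximants may be
assumed to depend on the linear form alone, and obtains such a reduction for
halfspaces of the form
\[
\sgn\Big(\tfrac12+\sum_{j=1}^n w_jx_j-m\sum_{j=1}^n y_j\Big).
\]
The $w_j$ are random or pseudorandom modulo $m$, but half of the variables have
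weight of magnitude exactly $m$. This is essential to his argument, which uses
those variables to reduce the sum modulo $m$ and applies classical
symmetrization to them. Our theorem needs no such variables, and it treats
several forms on shared variables.

We take from Sherstov the plan of first matching moments up to an exponentially
small error, and then removing the error by reweighting. Our spread condition is
an analogue over $\ints$ of the $m$-discrepancy that he uses. Conditions of this
kind are also standard in local limit theorems and in Littlewood--Offord theory
\citep{RV}. For equal weights, the invariant polynomials of
Section~\ref{sec:blocks} correspond to the harmonic multilinear polynomials
\citep{FM}, and Lemma~\ref{lem:division} to the decomposition behind
Blekherman's theorem \citep[see][]{LPWY}.

One-sided approximate degree was defined in its present form by \citet{BT}.
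\citet{KT} noted that their degree bound is essentially tight for majority, and
deduced from \citet{She13b} that some halfspace of weight $2^{\Omega(n)}$ needs
degree $\Omega(n)$. Their two open questions, taken alone, appear to be within
reach of earlier methods: Sherstov's construction with a polynomial modulus for
the first, and restrictions in the style of \citet{KP} for the second. We
include them because they are special cases of one theorem. To our knowledge,
the results for typical halfspaces are new.

\subsubsection*{Organization}

Section~\ref{sec:prelim} contains definitions and the earlier results that we
use. In Section~\ref{sec:symm} we prove the symmetrization theorem. We apply it
to one-sided approximation in Section~\ref{sec:onesided}, and to rational
approximation and intersections in Section~\ref{sec:intersections}.
Section~\ref{sec:limitations} shows that the spread condition is necessary, and
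Section~\ref{sec:discussion} lists open questions.

\section{Preliminaries and Definitions}
\label{sec:prelim}

We write $\sgn(t)=1$ for $t>0$ and $\sgn(t)=-1$ otherwise, and we regard $+1$ as
true. The Euclidean norm is $|\cdot|$ and the all-ones vector is $\one$. The
product $z\cdot v=\sum_\ell z_\ell v_\ell$ is bilinear, also for complex vectors.
Logarithms are to base $2$, and $n$ is always sufficiently large.

\subsection{Approximating Polynomials}

\begin{definition}[One-Sided Approximation]
A real polynomial $p$ is a positive one-sided $\eps$-approximation for
$f:\moo^n\to\moo$ if $p\ge1-\eps$ on $f^{-1}(1)$ and $|p+1|\le\eps$ on
$f^{-1}(-1)$. It is a negative one-sided $\eps$-approximation for $f$ if $-p$ is
a positive one for $-f$.
\end{definition}

The \emph{weight} of a polynomial is the sum of the magnitudes of its
coefficients. The weight of a halfspace $\sgn(w_0+w\cdot x)$ with integer
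coefficients is $\sum_{j\ge0}|w_j|$. When $\eps$ is not mentioned it is $1/3$.
The threshold degree $\deg_\pm(f)$ is the least degree of a polynomial $p$ with
$fp>0$ on $\moo^n$. We write $\rdeg_\eps(f)$ for the least degree of a rational
function that is within $\eps$ of $f$ on $\moo^n$.

\begin{theorem}[\citealp{BRS,She13a}]
\label{thm:maj}
For $1/3\le\eps<1$, we have
$\rdeg_\eps(\MAJ_M)=\Theta\big(1+\log M/\log\frac1{1-\eps}\big)$. The conjunction
of two copies of $\MAJ_M$ on disjoint variables has threshold degree
$\Theta(\log M)$.
\end{theorem}

The next two facts are versions of the small-error bounds of \citet{BCWZ}; see
also \citet{She20} for the construction. We prove them in
Appendix~\ref{app:details}.

\begin{fact}
\label{fact:upper}
For $0<\eps\le1/3$, every halfspace of weight at most $W$ has positive and
negative one-sided $\eps$-approximations of degree $O(\sqrt{W\log(1/\eps)})$ and
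weight $2^{O(\sqrt{W\log(1/\eps)})}$.
\end{fact}

\begin{fact}
\label{fact:lower}
Let $M\ge3$ be odd and $0<\delta\le1/2$. If a real polynomial $Q$ satisfies
$Q(1)\ge1$ and $|Q(u)|\le\delta$ for $u=-1,-3,\dots,-M$, then
$\deg(Q)=\Omega(\min\{M,\sqrt{M\log(1/\delta)}\})$.
\end{fact}

\subsection{Spread Matrices}
\label{sec:spread}

\begin{definition}[Spread Matrix]
Let $0<\kappa\le1\le B$. A matrix $A\in\ints^{r\times n}$ with columns
$a_1,\dots,a_n$ is $(\kappa,B)$-spread if $|a_j|\le B$ for all $j$, and
\begin{equation}
\label{eq:spread}
\sum_{j=1}^n\big(1-\cos(\theta\cdot a_j)\big)\ \ge\ \kappa n\min\{1,B^2|\theta|^2\}
\qquad\text{for all }\theta\in[-\pi,\pi]^r.
\end{equation}
\end{definition}

\begin{remark}
\label{rem:small}
At the cost of halving $\kappa$, it suffices to check \eqref{eq:spread} for
$|\theta|\ge1/B$. A shorter $\theta$ can be rescaled to length $1/B$, since
$u^2/4\le1-\cos u\le u^2/2$ for $|u|\le1$.
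\end{remark}

The following routine estimate is also proved in Appendix~\ref{app:details}.

\begin{fact}
\label{fact:spread}
The vector $(1,\dots,1)$ is $(\Omega(1),1)$-spread, and $(1,2,\dots,n)$ is
$(\Omega(1),n)$-spread. Moreover, for every $r$ and $\eta>0$ there are
$\kappa,c>0$ with the following property. Let $1\le B\le2^{cn}$ be an integer, and
let the columns of $A$ be i.i.d.\ in $\{-B,\dots,B\}^r$, taking each value with
probability at least $\eta(2B+1)^{-r}$. Then $A$ is $(\kappa,\sqrt rB)$-spread
with probability $1-2^{-\Omega(n)}$.
\end{fact}

\section{Symmetrization for Spread Matrices}
\label{sec:symm}

In this section we prove our main result. Part (i) is the analogue of the
Minsky--Papert lemma. Part (ii) is an approximate version for polynomials of low
weight and arbitrary degree.

\begin{theorem}
\label{thm:main}
For every $r\ge1$ and $\kappa\in(0,1]$ there is a $c>0$ such that the following
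holds. Let $A\in\ints^{r\times n}$ be $(\kappa,B)$-spread with $B\le2^{cn}$, and
let
\[
\calS=\{s\in A\one+2\ints^r : |s|\le cnB\}.
\]
There are probability distributions $\mu_s$ on $\{x\in\moo^n:Ax=s\}$, one for
each $s\in\calS$, with these properties.
\begin{enumerate}
\item[(i)] For every polynomial $p$ of degree at most $cn$ there is a polynomial
$P$ with $\deg(P)\le\deg(p)$ such that $\E_{\mu_s}[p]=P(s)$ for all $s\in\calS$.
\item[(ii)] Suppose $r=1$, and fix a residue class modulo $4$. For every
polynomial $p$ and every integer $0\le k\le cn$ there is a polynomial $P$ of
degree at most $k$ such that $|\E_{\mu_s}[p]-P(s)|\le n^22^{-k}\weight(p)$ for
all $s\in\calS$ in that class.
\end{enumerate}
\end{theorem}

We first expand $p$ in powers of $Ax$, with coefficients that we call
\emph{invariant} polynomials. It then suffices to give each invariant polynomial
the same mean on every level set. We show that a flat mixture of product
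distributions does this up to an exponentially small error. (For equal weights
and the constant polynomial, this is essentially Bayes's observation that a
uniform mixture of binomial distributions is uniform.) The same calculation shows
that an invariant polynomial cannot be very small on a level set, and this lets
us remove the error.

We use positive constants $\rho_1,\rho,\gamma,R,c$, chosen in this order. Each is
sufficiently small in terms of $r$, $\kappa$ and its predecessors. In this
section, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $r$ and
$\kappa$.

\subsection{Blocks and Invariant Polynomials}
\label{sec:blocks}

Negating a column of $A$ affects neither the hypothesis nor the conclusion. By
considering random signs, we may therefore assume $|A\one|\le\sqrt nB$. We pass
to the variables $y=(\one+x)/2\in\{0,1\}^n$, and put
\[
v_j=a_j/B,\qquad L(y)=\sum_jy_jv_j,\qquad \Theta=[-\pi B,\pi B]^r.
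\]
The equation $Ax=s$ becomes $L(y)=\sigma$, where $\sigma=(s+A\one)/(2B)$. For
$s\in\calS$ we have $\sigma\in B^{-1}\ints^r$ and $|\sigma|\le cn$. From now on,
$\sigma$ denotes such a point.

For a unit vector $u$, taking $\theta=u/B$ in \eqref{eq:spread} gives
\begin{equation}
\label{eq:second}
\sum_j(u\cdot v_j)^2\ge2\kappa n.
\end{equation}
As $|v_j|\le1$, at least $\kappa n$ indices satisfy $(u\cdot v_j)^2\ge\kappa$.
So we can greedily form $N=\lfloor\kappa n/r\rfloor$ disjoint sets of $r$ indices,
in which each $v_j$ is at distance at least $\sqrt\kappa$ from the span of the
earlier ones in its set. We call these sets \emph{active blocks}. The vectors of
an active block form a matrix whose determinant has magnitude at least
$\kappa^{r/2}$, and whose inverse therefore has norm $O(1)$. Each remaining index
forms a \emph{passive block} by itself. Let $K=n/N=O(1)$.

For $t\in\cplx^r$, let $\tau(t)\in\cplx^n$ be the vector that vanishes on the
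passive blocks and satisfies
\[
\sum_{j\in G}\tau_j(t)\,v_j=t\qquad\text{for every active block }G.
\]
The map $\tau$ is linear, it is real on real $t$, and
$\|\tau(t)\|_\infty=O(|t|)$.

Our distributions will be supported on the set $Y$ of those $y\in\{0,1\}^n$ that
have at most one $1$ in each block. A polynomial is \emph{reduced} if each of its
monomials is a product of variables from distinct blocks. Every polynomial agrees
on $Y$ with a reduced one of no larger degree. A reduced polynomial $q$ is
\emph{invariant} if $q(m+\tau(t))=q(m)$ for all $m\in\cplx^n$ and $t\in\cplx^r$.

\begin{lemma}
\label{lem:division}
Every real polynomial of degree $k$ agrees on $Y$ with a sum
$\sum_\beta L^\beta q_\beta$ over multi-indices $\beta$ of order at most $k$,
where each $q_\beta$ is real and invariant and
$\deg(q_\beta)\le k-(\beta_1+\dots+\beta_r)$.
\end{lemma}

\begin{proof}
First consider a reduced polynomial $f$ in the active variables. On each active
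block $G$ use the coordinates $\xi_G=\sum_{j\in G}y_jv_j\in\reals^r$, and let
$L'=\sum_G\xi_G$. The products of coordinates $\xi_{G,\ell}$ from distinct blocks
form a basis of the reduced polynomials, and we declare this basis orthonormal.
Translation by $\tau(t)$ adds $t$ to every $\xi_G$. So a reduced polynomial is
invariant exactly when it is killed by the operators
$D_\ell=\sum_G\partial/\partial\xi_{G,\ell}$ for $\ell=1,\dots,r$. The adjoint
$U_\ell$ of $D_\ell$ multiplies a basis monomial by the sum of $\xi_{G,\ell}$
over the blocks that do not occur in it.

If $f$ is homogeneous of degree $k\ge1$, it follows that
$f=q+\sum_\ell U_\ell f_\ell$, with $q$ invariant of degree at most $k$ and each
$f_\ell$ of degree at most $k-1$. On $Y$, the product
$\xi_{G,\ell}\,\xi_{G,\ell'}$ equals the linear form
$\sum_{j\in G}y_jv_{j,\ell}v_{j,\ell'}$. Hence $L'_\ell f_\ell-U_\ell f_\ell$
agrees on $Y$ with a reduced polynomial of degree at most $k-1$. By induction on
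$k$, the lemma holds for $f$ with $L'$ in place of $L$.

A general reduced polynomial is a sum of such $f$, each multiplied by a monomial
in the passive variables. Substitute $L'=L-L''$, where $L''$ is linear in the
passive variables. Then expand and multilinearize in those variables. This
preserves invariance and the degree bounds.
\end{proof}

\subsection{A Measure on Each Level Set}

For $m\in\cplx^n$ and $y\in Y$, let $\pi_m(y)$ be a product with one factor for
each block $G$. The factor is $m_j$ if $y_j=1$ for some $j\in G$, and
$1-\sum_{j\in G}m_j$ if there is no such $j$. Thus $\pi_m$ is a complex product
measure, and $\sum_y\pi_m(y)q(y)=q(m)$ for reduced $q$. For $z\in\cplx^r$ define
\[
\phi_G(z,m)=1+\sum_{j\in G}m_j(e^{z\cdot v_j}-1),\qquad
\tilde m_j=\frac{m_je^{z\cdot v_j}}{\phi_G(z,m)}\quad(j\in G).
\]
Comparing factors gives
$\pi_m(y)e^{z\cdot L(y)}=\pi_{\tilde m}(y)\prod_G\phi_G$, and so
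\begin{equation}
\label{eq:tilt}
\sum_{y\in Y}\pi_m(y)e^{z\cdot L(y)}q(y)=q(\tilde m)\prod_G\phi_G(z,m).
\end{equation}
Since $q$ is reduced, the right side is a polynomial in the quantities $\phi_G$
and $m_je^{z\cdot v_j}$. Read in this way, \eqref{eq:tilt} holds even when some
$\phi_G$ vanishes.

Let $m^0=\one/(r+1)$, let $\Delta=\{m\in\cplx^n:\|m-m^0\|_\infty\le R\}$, and put
$\|q\|=\max_{m\in\Delta}|q(m)|$. A univariate polynomial of degree $d$ that is
bounded by $1$ on the unit disc is bounded by $b^d$ on the disc of radius
$b\ge1$. Applying this along complex lines through $m^0$, we get
\begin{equation}
\label{eq:growth}
|q(m)|\le b^{\deg(q)}\|q\|\qquad\text{if }\|m-m^0\|_\infty\le bR\text{ and }b\ge1.
\end{equation}

Integrals over $z$ are with respect to Lebesgue measure on $\cplx^r$. We may
assume $K\rho^2\le1/2$. Let
\[
J=\int_{|z|\le\rho}(1-K|z|^2)^N\,dz.
\]
The ball $|z|\le n^{-1/2}$ shows that $J=\Omega(n^{-r})$. For $m\in\Delta$, define
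a complex measure on the level set $\{y\in Y:L(y)=\sigma\}$ by
\[
\nu_{\sigma,m}(y)=\frac{(2\pi B)^r}{J}
\int_{\alpha\in\reals^r,\ |\alpha|\le\rho}\pi_{m+\tau(-2K\alpha)}(y)\,d\alpha.
\]
We write $\nu_\sigma=\nu_{\sigma,m^0}$, and $\nu(f)=\sum_y\nu(y)f(y)$. As $\rho$ is
small, every factor of $\pi_{m^0+\tau(-2K\alpha)}(y)$ is at least $1/(2r+2)$.
Replacing $m^0$ by $m\in\Delta$ changes each factor by $O(R)$. Hence $\nu_\sigma$
is nonnegative, and
\begin{equation}
\label{eq:dominate}
|\nu_{\sigma,m}(y)|\le e^{O(Rn)}\nu_\sigma(y)\le e^{\gamma n/2}\nu_\sigma(y).
\end{equation}

Fix $\sigma$, a point $m\in\Delta$, and a reduced polynomial $q$ of degree at
most $cn$. We compute $\nu_{\sigma,m}(q)$ using the entire function
\[
F(z,t)=\sum_{y\in Y}\pi_{m+\tau(t)}(y)\,e^{z\cdot(L(y)-\sigma)}q(y)
\qquad(z,t\in\cplx^r)
\]
and its restrictions
\[
f_\lambda(z)=F\big(z,-K(\bar z+\lambda z)\big)\qquad(0\le\lambda\le1).
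\]
We always write $z=\alpha+i\theta$ with $\alpha,\theta\in\reals^r$.

\begin{lemma}
\label{lem:decay}
We have $|f_\lambda(z)|\le e^{-2\gamma n}\|q\|$ in each of the following cases:
\begin{enumerate}
\item[(a)] $0\le\lambda\le1$ and $|z|=\rho$;
\item[(b)] $\lambda=1$, $|z|\ge\rho$, $|\alpha|\le\rho$ and $\theta\in\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=-K(\bar z+\lambda z)$ and $m'=m+\tau(t)$. In both cases $|\alpha|\le\rho$
and $|t|\le2K\rho$, so $|m'_je^{z\cdot v_j}|\le3$. Apply \eqref{eq:tilt} at $m'$,
and regard its right side as a polynomial in independent variables $\phi_G$. By
the maximum modulus principle, it is bounded by its maximum on the torus on which
the variable for $G$ has modulus $\max\{|\phi_G(z,m')|,1/2\}$. On this torus the
arguments of $q$ have modulus at most $6$, so \eqref{eq:growth} applies with
$b=7/R$. Also, replacing $m$ by $m^0$ changes each $\phi_G$ by $O(R)$, and
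$|e^{-z\cdot\sigma}|\le e^{cn}$. Therefore
\[
|f_\lambda(z)|\le e^{cn+O(Rn)}(7/R)^{cn}\,\Phi\,\|q\|,\qquad\text{where }
\Phi=\prod_G\max\big\{|\phi_G(z,m^0+\tau(t))|,\ 1/2\big\}.
\]
Since $R$ and $c$ are chosen after $\gamma$, it suffices to show that
$\Phi\le e^{-3\gamma n}$.

Let $\kappa'=\kappa/(r+1)^2$. Under the probability distribution $\pi_{m^0}$, the
vectors $\xi_G=\sum_{j\in G}y_jv_j$ are independent, and every state of every
block has probability at least $1/(r+1)$. So $u\cdot\xi_G$ has variance at least
$(r+1)^{-2}\sum_{j\in G}(u\cdot v_j)^2$. By \eqref{eq:second}, the covariance
matrix $\Sigma$ of $L$ satisfies $\kappa'nI\preceq\Sigma\preceq nI$. The mean of
$L$ is $L(m^0)$, which has length at most $\sqrt n$.

Suppose first that $|z|\le\rho_1$. Since $|t|\le2K|z|$, each $\phi_G$ is
$1+O(|z|)$. Adding $\tau(t)$ to $m^0$ changes $\phi_G$ by $z\cdot t+O(|z|^3)$ if
$G$ is active, and does not change it otherwise. Taylor expansion gives
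\[
\sum_G\ln\phi_G(z,m^0+\tau(t))
=z\cdot L(m^0)+\tfrac12\,z\cdot\Sigma z+N\,z\cdot t+O(n|z|^3).
\]
Here $\real(z\cdot\Sigma z)\le n|\alpha|^2-\kappa'n|\theta|^2$, and
\[
\real(N\,z\cdot t)=-n\big((1+\lambda)|\alpha|^2+(1-\lambda)|\theta|^2\big)
\le-n|\alpha|^2.
\]
As $\rho_1$ is small, we conclude that
$\ln\Phi\le\sqrt n-\kappa'n|z|^2/4\le\sqrt n-\kappa'n\rho^2/4$.

Now suppose that $|z|>\rho_1$. Then we are in case (b), with
$|\theta|\ge\rho_1/2$ and
$\phi_G(z,m^0+\tau(t))=\phi_G(i\theta,m^0)+O(\rho)$. If $\xi_G'$ is an independent
copy of $\xi_G$, then
\[
|\phi_G(i\theta,m^0)|^2=\E\cos\big(\theta\cdot(\xi_G-\xi_G')\big)\le1-2\delta_G,
\qquad
\delta_G=\frac1{(r+1)^2}\sum_{j\in G}\big(1-\cos(\theta\cdot v_j)\big)\le\frac12.
\]
Since $e^{-\delta_G}>1/2$, the factor of $\Phi$ for $G$ is at most
$e^{-\delta_G+O(\rho)}$. Applying \eqref{eq:spread} to $\theta/B$ gives
$\ln\Phi\le-\kappa'n\rho_1^2/4+O(\rho n)\le-\kappa'n\rho_1^2/8$.

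In both situations, any $\gamma\le\kappa'\rho^2/15$ will do.
\end{proof}

\begin{lemma}
\label{lem:contour}
For each $m\in\Delta$ there is a linear functional $\calT_m$, independent of
$\sigma$ and with $\calT_m(1)=1$, such that every invariant $q$ of degree at most
$cn$ satisfies
\[
|\nu_{\sigma,m}(q)-\calT_m(q)|\le e^{-\gamma n}\|q\|
\qquad\text{and}\qquad
|\calT_m(q)-q(m)|\le\|q\|/4.
\]
\end{lemma}

\begin{proof}
Let $I(\lambda)=\int_{|z|\le\rho}f_\lambda(z)\,dz$.

\smallskip\noindent\textbf{Fourier Inversion.}
As $L(y)-\sigma\in B^{-1}\ints^r$, the integral of
$e^{(\alpha+i\theta)\cdot(L(y)-\sigma)}$ over $\theta\in\Theta$ is $(2\pi B)^r$
if $L(y)=\sigma$, and is $0$ otherwise. Since $f_1(z)=F(z,-2K\alpha)$,
Lemma~\ref{lem:decay}(b) gives
\[
J\,\nu_{\sigma,m}(q)=\int_{|\alpha|\le\rho}\int_\Theta f_1(\alpha+i\theta)\,d\theta\,d\alpha
=I(1)+O\big(B^re^{-2\gamma n}\|q\|\big).
\]

\smallskip\noindent\textbf{Moving the Contour.}
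Since $F$ is holomorphic, we have
$\partial f_\lambda/\partial\bar z_\ell=-K\,\partial F/\partial t_\ell$. Hence
\[
\frac{\partial f_\lambda}{\partial\lambda}
=-K\sum_\ell z_\ell\frac{\partial F}{\partial t_\ell}
=\sum_\ell\frac{\partial}{\partial\bar z_\ell}\big(z_\ell f_\lambda\big).
\]
By the divergence theorem,
$|I'(\lambda)|=O(\max_{|z|=\rho}|f_\lambda(z)|)$. Lemma~\ref{lem:decay}(a) now
gives $|I(1)-I(0)|=O(e^{-2\gamma n}\|q\|)$. Using $B\le2^{cn}$ and
$J=\Omega(n^{-r})$, we obtain
\[
|\nu_{\sigma,m}(q)-I(0)/J|\le e^{-\gamma n}\|q\|.
\]

\smallskip\noindent\textbf{Eliminating $\sigma$.}
Fix $z$ with $|z|\le\rho$. Put $t=-K\bar z$, $\tau_j=\tau_j(t)$ and
$\zeta=1+z\cdot t=1-K|z|^2\ge1/2$. The function $H(\omega)=F(\omega z,t/\omega)$
is holomorphic on $\cplx\setminus\{0\}$, and it equals $f_0(\omega z)$ on the unit
circle. We claim that it has a limit as $\omega\to0$.

To see this, apply \eqref{eq:tilt} at the point $(\omega z,\,m+\tau(t)/\omega)$.
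On a passive block, $\phi_G\to1$ and $\tilde m_j\to m_j$. On an active block,
\[
\phi_G=\zeta+\omega b_G+O(|\omega|^2),\qquad\text{where }
b_G=\sum_{j\in G}\Big(m_j\,(z\cdot v_j)+\tfrac12\tau_j\,(z\cdot v_j)^2\Big),
\]
and therefore
\[
\tilde m_j=\frac{(m_j+\tau_j/\omega)\,e^{\omega z\cdot v_j}}{\phi_G}
=\frac{\tau_j}{\omega\zeta}+m_j^*+O(|\omega|),\qquad\text{where }
m_j^*=\frac{m_j+\tau_j\,(z\cdot v_j)}{\zeta}-\frac{\tau_jb_G}{\zeta^2}.
\]
Put $m^*_j=m_j$ on the passive blocks. The divergent part of $\tilde m$ is the
vector $\tau(t/(\omega\zeta))$. Because $q$ is invariant, this part can be
subtracted without changing $q(\tilde m)$. Also $e^{-\omega z\cdot\sigma}\to1$.
Hence $H(\omega)\to\zeta^Nq(m^*)$, which proves the claim.

So the singularity of $H$ is removable, and the mean of $f_0(\omega z)$ over
$|\omega|=1$ is $\zeta^Nq(m^*)$. The rotations $z\mapsto\omega z$ preserve
Lebesgue measure on the ball, and therefore
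\[
\frac{I(0)}J=\frac1J\int_{|z|\le\rho}(1-K|z|^2)^N\,q(m^*)\,dz.
\]
We define $\calT_m(q)$ to be the right side. The point $m^*$ depends on $z$ and
$m$, but not on $\sigma$ or $q$. Thus $\calT_m$ is linear and independent of
$\sigma$, and $\calT_m(1)=1$.

\smallskip\noindent\textbf{Comparison with $q(m)$.}
We have $\tau_j,b_G=O(|z|)$ and $\zeta=1-O(|z|^2)$. So
$\|m^*-m\|_\infty\le C|z|^2$ for some $C=O(1)$. Let $z\ne0$ and
$\delta=Ccn|z|^2/R$. By \eqref{eq:growth}, the polynomial
$Q(\omega)=q(m+\omega(m^*-m))$ satisfies $|Q(\omega)|\le e^{\delta|\omega|}\|q\|$.
Cauchy's estimate on circles of radius $1/\delta$ bounds $|Q'|$ on $[0,1]$, and
gives
\[
|q(m^*)-q(m)|\le\delta e^{\delta+1}\|q\|.
\]
Now $(1-K|z|^2)^N\le e^{-n|z|^2}$, and $\delta\le n|z|^2/2$ because $c$ is small.
Hence
\[
|\calT_m(q)-q(m)|
\le\frac{eCcn\,\|q\|}{RJ}\int_{\cplx^r}|z|^2e^{-n|z|^2/2}\,dz
=O(c/R)\,\|q\|\le\|q\|/4,
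\]
where we used that the integral is $O(n^{-r-1})$.
\end{proof}

\subsection{From Approximate to Exact Symmetrization}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $q$ be real and invariant, of degree at most $cn$. Choose $m\in\Delta$ with
$|q(m)|=\|q\|$. By Lemma~\ref{lem:contour} and \eqref{eq:dominate},
\[
\|q\|/2\le|\nu_{\sigma,m}(q)|\le e^{\gamma n/2}\,\nu_\sigma(|q|).
\]
Define $\Lambda(q)=\real\calT_{m^0}(q)$. Applying Lemma~\ref{lem:contour} again,
this time at $m^0$, we get
\[
|\Lambda(q)-\nu_\sigma(q)|\le e^{-\gamma n}\|q\|\le2e^{-\gamma n/2}\,\nu_\sigma(|q|).
\]
So $\Lambda-\nu_\sigma$ is a well-defined functional of norm at most
$2e^{-\gamma n/2}$ on the image of these polynomials in $L^1(\nu_\sigma)$. By the
Hahn--Banach theorem, it has the form $q\mapsto\nu_\sigma(\eta_\sigma q)$ for a real
function $\eta_\sigma$ on the level set with
$|\eta_\sigma|\le2e^{-\gamma n/2}<1$. Let
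\[
\mu_s=(1+\eta_\sigma)\,\nu_\sigma.
\]
This measure is nonnegative and supported on the level set. It satisfies
$\mu_s(q)=\Lambda(q)$ for every $q$ as above, and in particular it has total mass
$\Lambda(1)=1$.

Finally, let $\deg(p)\le cn$, and write $p=\sum_\beta L^\beta q_\beta$ on $Y$ by
Lemma~\ref{lem:division}. Then
$\E_{\mu_s}[p]=\sum_\beta\sigma^\beta\Lambda(q_\beta)$. Since $\sigma$ is an affine
function of $s$, this is a polynomial in $s$ of degree at most $\deg(p)$.
\end{proof}

\subsection{Polynomials of Low Weight}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Here $r=1$, so $Y=\{0,1\}^n$ and $m^0=\one/2$. By linearity it suffices to treat a
monomial $\chi_S=\prod_{j\in S}x_j$. Let $T=\{j:a_j\text{ is odd}\}$. Then
$\chi_T=(-1)^{|T|+Ay}$, which is determined by $s$ modulo $4$. On our residue
class we thus have $\chi_S=\pm\chi_{S\triangle T}$, with a fixed sign. If $S$ or
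$S\triangle T$ has at most $k$ elements, part (i) applies. Otherwise we show that
$P=0$ works.

Fourier inversion gives
\[
|\nu_\sigma(\chi_S)|\le\frac1J\int_{-\rho}^{\rho}\int_\Theta
\Big|\sum_y\pi_{m^0+\tau(-2K\alpha)}(y)\,\chi_S\,e^{i\theta L(y)}\Big|\,d\theta\,d\alpha.
\]
The integrand is a product of $n$ factors, each at most $1$. The $j$th factor is
at most $|\sin(\theta v_j/2)|+O(\rho)$ if $j\in S$, and at most
$|\cos(\theta v_j/2)|+O(\rho)$ if $j\notin S$. There are three ranges of $\theta$.
\begin{itemize}
\item If $|\theta|\le1/2$, the product is at most $2^{-|S|}$.
\item If $\theta$ is within $1/2$ of $\pm\pi B$, it is at most
$2^{-|S\triangle T|}$. Indeed, a shift by $\pi B$ exchanges $|\sin|$ and $|\cos|$
exactly for $j\in T$.
\item Otherwise $2\theta/B$ is at distance at least $1/B$ from $2\pi\ints$, so
$\sum_j(1-\cos(2\theta v_j))\ge\kappa n$ by \eqref{eq:spread}. Since
$\max\{\sin^2u,\cos^2u\}\le1-(1-\cos4u)/8$, the product is at most
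$e^{-\kappa n/16+O(\rho n)}\le e^{-\kappa n/32}$.
\end{itemize}
Passing from $\nu_\sigma$ to $\mu_s$ changes the mean of $\chi_S$ by
$O(e^{-\gamma n/2})$. As $J=\Omega(1/n)$, $k\le cn$ and $B\le2^{cn}$, we get
\[
|\E_{\mu_s}[\chi_S]|\le O(n)\big(2^{-k}+Be^{-\kappa n/32}\big)+O(e^{-\gamma n/2})
\le n^22^{-k}.\qedhere
\]
\end{proof}

\section{One-sided Approximations of Typical Halfspaces}
\label{sec:onesided}

For an integer $B\ge1$, let $\calD_B$ be the distribution of $w/B$, where $w$ is
uniform in $\{-B,\dots,B\}^n$. Let $\calD_\infty$ be the standard Gaussian
distribution on $\reals^n$. We first put Theorem~\ref{thm:main} in a form that
covers all of these cases.

\begin{definition}[Simulating a Grid]
Let $M$ be odd. Functions $h_1,\dots,h_r:\moo^n\to\moo$ simulate the $M$-grid up
to degree $d$ if there are distributions $\mu_u$ on $\moo^n$, indexed by
$u\in\{\pm1,\pm3,\dots,\pm M\}^r$, with the following properties.
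\begin{enumerate}
\item On the support of $\mu_u$ we have $h_\ell=\sgn(u_\ell)$ for every $\ell$.
\item If $\deg(p)\le d$, then $\E_{\mu_u}[p]$ is a polynomial in $u$ of degree at
most $\deg(p)$.
\item If $r=1$, then for every $p$ and every integer $0\le k\le d$, the function
$u\mapsto\E_{\mu_u}[p]$ is within $n^22^{-k}\weight(p)$ of a polynomial of degree
at most $k$.
\end{enumerate}
\end{definition}

Substituting constants or literals for variables increases neither the degree nor
the weight of a polynomial. It therefore suffices to verify the definition after
such a substitution.

\begin{lemma}
\label{lem:grid}
For every $r$ there is a $c>0$ such that the following holds for
$1\le B\le\infty$ and every $b\in\reals^r$ with $|b|\le cn$. Draw
$g^1,\dots,g^r$ independently from $\calD_B$. With probability
$1-2^{-\Omega(n)}$, the halfspaces $\sgn(b_\ell+g^\ell\cdot x)$ simulate the
$M$-grid up to degree $cn$, for some $M=\Omega(\min\{nB,2^{cn}\})$.
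\end{lemma}

\begin{proof}
Let $g_j\in\reals^r$ collect the $j$th coordinates of the $r$ vectors, and let
$V=\{j:\|g_j\|_\infty\le1\}$. For finite $B$ this is every index. Set $x_j=1$ for
$j\notin V$, which replaces $b$ by $b'=b+\sum_{j\notin V}g_j$. By standard tail
bounds, $|V|\ge2^{-r}n$ and $|b'|\le2cn$ with probability $1-2^{-\Omega(n)}$.

Let $B'=\min\{B,\lfloor2^{cn}\rfloor\}$. For $j\in V$, let $a_j$ be an integer
vector nearest to $B'g_j$, and let $A$ have these columns. Given $V$, the columns
are i.i.d., and take each value in $\{-B',\dots,B'\}^r$ with probability
$\Omega((B')^{-r})$. So if $c$ is small, Fact~\ref{fact:spread} shows that
Theorem~\ref{thm:main} applies to $A$ with probability $1-2^{-\Omega(n)}$. The
constant that it provides depends only on $r$, and we take $c$ to be much smaller.

Rounding changes each form $B'(b_\ell+g^\ell\cdot x)$ by at most $E$, where $E=0$
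if $B'=B$ and $E=n$ otherwise. Choose $s^0\in A\one+2\ints^r$ with
$\|s^0+B'b'\|_\infty\le1$, and associate with $u$ the level
$s=s^0+2(E+1)u$. On this level set, $B'(b_\ell+g^\ell\cdot x)$ is within $E+1$ of
$2(E+1)u_\ell$, and so has the sign of $u_\ell$. These levels are congruent to
one another modulo $4$. They lie in $\calS$ whenever $\|u\|_\infty\le M$, for
some $M=\Omega(nB'/(E+1))$. Theorem~\ref{thm:main} supplies the distributions.
\end{proof}

\begin{theorem}
\label{thm:onesided}
Let $h(x)=\sgn(w\cdot x)$, where $w$ is drawn from $\calD_B$ and
$1\le B\le\infty$. With probability $1-2^{-\Omega(n)}$, the following holds for
all $0<\eps\le1/3$, where $D=\min\{n,\sqrt{nB\log(1/\eps)}\}$.
\begin{enumerate}
\item Every positive or negative one-sided $\eps$-approximation for $h$ has
degree $\Omega(D)$ and weight $2^{\Omega(D)}$.
\item There are approximations of both kinds with degree $O(D)$ and weight
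$2^{O(D)}$.
\end{enumerate}
The same holds for every $(\kappa,B)$-spread $w\in\ints^n$ with $B\le2^{cn}$,
where $c$ and the implied constants depend on $\kappa$.
\end{theorem}

\begin{proof}
If $D<n$, the upper bounds follow from Fact~\ref{fact:upper}. If $D=n$, use the
multilinear expansion of $h$, whose weight is at most $2^{n/2}$.

For the lower bounds, note that $h$ simulates the $M$-grid up to degree $cn$, with
$M=\Omega(\min\{nB,2^{cn}\})$. For random $w$ this is Lemma~\ref{lem:grid}. For
spread $w$ it follows from Theorem~\ref{thm:main}, using the levels $s^0+2u$ with
$s^0\in\{0,1\}$ of the same parity as $w\cdot\one$. In either case,
\begin{equation}
\label{eq:MD}
\min\{M,\sqrt{M\log(1/\eps)}\}=\Omega(D).
\end{equation}
Let $p$ be a positive one-sided $\eps$-approximation. The negative case follows on
replacing $p$ by $-p$ and $u$ by $-u$. We have $|\E_{\mu_u}[p]+1|\le\eps$ for
$u<0$, and $\E_{\mu_1}[p]+1\ge2-\eps$. If $\deg(p)\le cn$, then
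Fact~\ref{fact:lower} and \eqref{eq:MD} give $\deg(p)=\Omega(D)$. If
$\deg(p)>cn$ this bound is immediate.

Now let $k=\lfloor c_1D\rfloor$ for a small constant $c_1\le c$, and suppose that
$\weight(p)\le2^{k/2}$. The third property of the simulation gives a polynomial
of degree at most $k$ that satisfies the hypothesis of Fact~\ref{fact:lower} with
$\delta=\eps+n^22^{-k/2}$. Indeed, $D\ge\sqrt n$, so $\delta\le1/2$ and
$\log(1/\delta)=\Omega(\min\{\log(1/\eps),k\})$. Hence
\[
k=\Omega\big(\min\{M,\ \sqrt{M\log(1/\eps)},\ \sqrt{Mk}\}\big).
\]
By \eqref{eq:MD}, this forces $k=\Omega(D)$ with a constant independent of $c_1$.
For small $c_1$ that is a contradiction.
\end{proof}

Combining Theorem~\ref{thm:onesided} with Fact~\ref{fact:spread} answers the two
questions of \citet{KT}.

\begin{corollary}
Every one-sided approximation for $\sgn(x_1+2x_2+\dots+nx_n)$ has degree
$\Omega(n)$ and weight $2^{\Omega(n)}$.
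\end{corollary}

By Fact~\ref{fact:upper}, no halfspace of weight $o(n^2)$ has either property.

\begin{corollary}
For $2^{-n}\le\eps\le1/3$, every one-sided $\eps$-approximation for $\MAJ_n$, of
any degree, has weight $2^{\Omega(\sqrt{n\log(1/\eps)})}$.
\end{corollary}

Finally, we determine how far the weights of majority can move before its low
degree is lost.

\begin{corollary}
There is a constant $C$ such that the following holds. Let $n$ be odd, let $g$ be
drawn from $\calD_\infty$, and let $h(x)=\sgn(\sum_j(1+\delta g_j)x_j)$. With
probability $1-2^{-\Omega(n)}$, both one-sided approximate degrees of $h$ are
$\Theta(\sqrt n)$ if $0\le\delta\le1/n$, and are $\Theta(n)$ if $\delta\ge C/n$.
\end{corollary}

\begin{proof}
With the stated probability $\sum_j|g_j|<n$, so $h=\MAJ_n$ when $\delta\le1/n$.
When $\delta\ge C/n$, substitute $x_n=1$ and $x_{2j}=-x_{2j-1}$. The result is a
halfspace on $(n-1)/2$ variables with standard Gaussian weights and the
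independent constant term $b=(1/\delta+g_n)/\sqrt2$. For large $C$, this $b$ is
in the range of Lemma~\ref{lem:grid} with probability $1-2^{-\Omega(n)}$. We then
conclude as in Theorem~\ref{thm:onesided}.
\end{proof}

\section{Rational Approximations and Intersections}
\label{sec:intersections}

A sign-representing polynomial, or the denominator of a rational approximation,
may be extremely small on the inputs that matter. The exactness of
Theorem~\ref{thm:main}(i) lets us symmetrize such polynomials as well.

\begin{theorem}
\label{thm:intersections}
Let $h_1=\sgn(g^1\cdot x)$ and $h_2=\sgn(g^2\cdot x)$ be halfspaces on the same
$n$ variables, with $g^1,g^2$ drawn independently from $\calD_B$, where
$1\le B\le\infty$. Let $H=\min\{n,\log(nB)\}$. The following hold with probability
$1-2^{-\Omega(n)}$.
\begin{enumerate}
\item $\deg_\pm(h_1\wedge h_2)=\Theta(H)$.
\item $\rdeg_{1/3}(h_1)=\Theta(H)$, and
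$\rdeg_\eps(h_1)=\Omega\big(H/\log\frac1{1-\eps}\big)$ for all $1/3\le\eps<1$.
\item If $B=\infty$, then every polynomial of degree at most $cn$ has error at
least $1-2^{-\Omega(n)}$ in approximating $h_1$, where $c>0$ is an absolute
constant.
\end{enumerate}
\end{theorem}

\begin{proof}
For finite $B$, each halfspace has the form $\sgn(2w\cdot x-1)$ with
$w\in\{-B,\dots,B\}^n$. It is therefore obtained from $\MAJ_{2nB+1}$ by
substituting literals and constants. The upper bounds follow from
Theorem~\ref{thm:maj} and the trivial bound $n$.

By Lemma~\ref{lem:grid}, we may assume that the pair $(h_1,h_2)$, and also $h_1$
alone, simulate the $M$-grid up to degree $cn$, where $\log M=\Omega(H)$.

Suppose $p$ sign-represents $h_1\wedge h_2$ and $\deg(p)\le cn$. Then
$P(u)=\E_{\mu_u}[p]$ sign-represents $\sgn(u_1)\wedge\sgn(u_2)$ on the grid.
Replace $u_1$ and $u_2$ by sums of $M$ new $\pm1$ variables each. By
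Theorem~\ref{thm:maj}, $\deg(p)\ge\deg(P)=\Omega(\log M)$.

Suppose $p/q$ is within $\eps$ of $h_1$ and has degree $k\le cn/2$. Then
$|pq-h_1q^2|\le\eps q^2$ and $q^2>0$ on the cube. Hence
$\E_{\mu_u}[pq]/\E_{\mu_u}[q^2]$ is a rational function of $u$ of degree at most
$2k$ that is within $\eps$ of $\sgn(u)$ on the grid. The same replacement gives
$2k\ge\rdeg_\eps(\MAJ_M)$, and Theorem~\ref{thm:maj} applies. In both arguments,
larger degrees satisfy the claimed bound trivially.

Finally, suppose $|p-h_1|\le1-\delta$ with $\delta>0$ and $\deg(p)\le cn$. Then
$P(u)=\E_{\mu_u}[p]$ is bounded by $2$ on the grid, and
$P(1)-P(-1)\ge2\delta$. For $B=\infty$ we have $M=2^{\Omega(n)}$. Let $Z$ be the
maximum of $|P'|$ on $[-M,M]$. Then $|P|\le2+Z$ on this interval, so Markov's
inequality gives $Z\le n^2(2+Z)/M$. Thus $\delta\le Z=O(n^2/M)=2^{-\Omega(n)}$.
\end{proof}

\section{Limitations of the Method}
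\label{sec:limitations}

\subsection{On the Spread Condition}

The degree bound and the range of $s$ in Theorem~\ref{thm:main} are optimal up to
the constant $c$. So is the bound on $\log B$, since there are at most $2^n$
nonempty level sets. One might still hope to weaken the hypothesis that $A$ is
spread. This is not possible.

\begin{theorem}
Let $B\ge1$, and let $A\in\ints^{r\times n}$ have columns of length at most $B$.
Suppose that distributions $\mu_s$ as in Theorem~\ref{thm:main}(i) exist for some
constant $c>0$. Then $A$ is $(\kappa,B)$-spread for some $\kappa=\kappa(r,c)>0$.
\end{theorem}

\begin{proof}
By Remark~\ref{rem:small}, we may fix $\theta\in[-\pi,\pi]^r$ with
$|\theta|\ge1/B$. Let $\varphi_j\in[-\pi,\pi]$ be congruent to $\theta\cdot a_j$
modulo $2\pi$, and let $Z=\sum_j|\varphi_j|$. By the Cauchy--Schwarz inequality,
the left side of \eqref{eq:spread} is $\Omega(Z^2/n)$. It suffices to show that
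$Z=\Omega(n)$.

With $y=(\one+x)/2$, we have $e^{i\theta\cdot Ay}=e^{i\sum_j\varphi_jy_j}$.
Truncating the Taylor series gives a polynomial in $x$ of degree $k=O(Z+1)$ that
is within $1/10$ of this function. If $k>cn$ we are done. Otherwise, symmetrizing
its real and imaginary parts gives a complex polynomial $P$ of degree at most $k$
with
\[
|P(s)-e^{i\theta\cdot(s+A\one)/2}|\le1/10\qquad\text{for all }s\in\calS.
\]
Choose $\ell$ with $|\theta_\ell|\ge1/(\sqrt rB)$, and let
$b=\lfloor\pi/|\theta_\ell|\rfloor=O(B)$, so that
$\pi/2\le b|\theta_\ell|\le\pi$. Start at the point of $\calS$ in $\{0,1\}^r$, and
repeatedly add $2b$ to coordinate $\ell$. We remain in $\calS$ for $\Omega(n)$
steps. Each step changes $P$ by at least $\sqrt2-1/5>1$, while $|P|\le2$ at every
point visited. Along this sequence, the real and imaginary parts of $P$ each
consist of at most $k$ monotone runs, so each has total variation at most $4k$.
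Hence $k=\Omega(n)$.
\end{proof}

\subsection{On Learning}

Our lower bounds concern polynomials. They show that no better choice of
approximating polynomial can substantially improve the guarantees of \citet{KT}
for typical halfspaces. They do not rule out other algorithms. For example,
\citet{APS} PAC learn intersections of two arbitrary halfspaces in time
$2^{\tilde O(\sqrt n)}$, and \citet{PV} do the same for intersections of
polynomially many halfspaces of polynomial weight. Neither algorithm relies on a
low-degree representation of the target.

\section{Discussion}
\label{sec:discussion}

A halfspace of weight $W$ is obtained from majority on $O(W)$ variables by
identifying variables. We have shown that, for typical weights and up to degree
$\Omega(n)$, this identification gives polynomials no help. The univariate
constructions are then optimal for one-sided degree, one-sided weight, rational
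degree, and the threshold degree of an intersection of two.

Two questions seem natural. First, our constants deteriorate with the number $r$
of linear forms, because each active block uses $r$ variables. Counting level sets
allows $r$ to be as large as about $n/\log(nB)$. Does symmetrization up to degree
$\Omega(n)$ hold for that many random forms? Second, weights that are not spread
lie close to a coarser lattice, and may have structure at several scales. Can the
one-sided approximate degree of \emph{every} halfspace be read off from the
exponential sums of a suitable weight vector?

\appendix
\section{Details Omitted from Section~\ref{sec:prelim}}
\label{app:details}

Below, $T_k$ is the Chebyshev polynomial of the first kind of degree $k$.

\begin{proof}[Proof of Fact~\ref{fact:upper}]
We may assume that $W$ is a positive integer. Let $U=W+1$ and
$\ell=\min\{U,\lceil\log(2/\eps)\rceil\}$. Put $k_0=\lceil2\sqrt{U\ell}\rceil$,
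and $k_j=\lceil\sqrt{U/j}\rceil$ for $1\le j\le\ell$. Define
\[
Q(u)=\frac{T_{k_0}(1+(\ell-u)/U)}{T_{k_0}(1+\ell/U)}\
\prod_{j=1}^{\ell}T_{k_j}\Big(1-\frac uj\Big(1-\cos\frac{\pi}{2k_j}\Big)\Big).
\]
The degree of $Q$ is $O(\sqrt{U\ell})$. We have $Q(0)=1$, and all roots of $Q$ are
positive, so $Q(u)\ge1$ for $u\le0$. Since
$1-\cos(\pi/(2k_j))\le\pi^2j/(8U)$, every factor is bounded by $1$ in magnitude on
$[0,U]$. The $j$th factor of the product vanishes at $u=j$. Moreover,
\[
T_{k_0}(1+\ell/U)\ge\tfrac12\big(1+\sqrt{\ell/U}\big)^{k_0}\ge2^{2\ell-1}\ge2^\ell,
\]
so $|Q|\le2^{-\ell}$ on $[\ell,U]$. Hence $|Q(u)|\le\eps/2$ for $u=1,\dots,U$.

Writing $f(x)=w_0+w\cdot x$, the polynomials $2Q(1-f(x))-1$ and $1-2Q(f(x))$ are
positive and negative one-sided $\eps$-approximations, respectively. The
polynomial $v\mapsto Q(Uv)$ is bounded by $1$ on $[0,1]$, so its coefficients have
magnitude $2^{O(\deg(Q))}$. The forms $(1-f)/U$ and $f/U$ have weight at most $1$,
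and the weight bound follows.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:lower}]
\citet{CR} proved that there are constants $a\ge2$ and $b>0$ such that a
polynomial of degree $k\le m$ that is bounded by $1$ on $\{0,\dots,m\}$ is bounded
by $ae^{bk^2/m}$ on $[0,m]$. After replacing $Q$ by a constant power, we may
assume $\delta\le a^{-2}$. Let $m=(M-1)/2$ and $k=\deg(Q)$. If $k>m$ we are done.
Otherwise, $|Q|\le\delta ae^{bk^2/m}$ on $[-M,-1]$, and the extremal property of
$T_k$ outside $[-1,1]$ gives
\[
1\le Q(1)\le\delta a\,e^{bk^2/m}\,T_k(1+2/m)
\le\sqrt\delta\,\exp\big(bk^2/m+2k/\sqrt m\big).
\]
Hence $k^2/m=\Omega(\log(1/\delta))$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:spread}]
For an integer $B\ge1$ and $|\theta|\le\pi$, we claim that
\begin{equation}
\label{eq:dirichlet}
\frac1B\sum_{k=1}^B(1-\cos k\theta)=\Omega(\min\{1,B^2\theta^2\}).
\end{equation}
If $B|\theta|\ge2\pi$, this holds because
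$|\sum_ke^{ik\theta}|\le\pi/|\theta|\le B/2$. Otherwise, each term with
$k\le\max\{1,B/2\}$ is at least $2k^2\theta^2/\pi^2$. The cases $B=1$ and $B=n$
give the two explicit examples.

For $k$ uniform in $\{-B,\dots,B\}$, the mean of $e^{ik\theta}$ is the normalized
Dirichlet kernel. It is real and at least $-1/2$, and \eqref{eq:dirichlet} bounds
it from above. Now let $\theta\in[-\pi,\pi]^r$ with $|\theta|\ge1/(\sqrt rB)$.
Some coordinate of $\theta$ has magnitude at least $1/(rB)$. So the mean of
$1-\cos(\theta\cdot a)$ is $\Omega_r(1)$ for uniform $a\in\{-B,\dots,B\}^r$, and
is $\Omega_r(\eta)$ for a column of $A$.

The function $\theta\mapsto\frac1n\sum_j(1-\cos(\theta\cdot a_j))$ is
$\sqrt rB$-Lipschitz. Apply Hoeffding's inequality and a union bound over a net of
$O_{r,\eta}(B^r)$ such points $\theta$. If $c$ is small, then with probability
$1-2^{-\Omega(n)}$ this function is $\Omega_r(\eta)$ throughout the range
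$|\theta|\ge1/(\sqrt rB)$. Remark~\ref{rem:small} completes the proof.
\end{proof}

\end{document}
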